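# Robust sufficient dimension reduction with discrete predictors: identification and minimax exponents for most subspaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Central subspace; Discrete predictors; Entropy; Minimax rate; Robustness

## Abstract

Dimension reduction methods based on dependence measures are recommended for discrete predictors. For such predictors, however, almost every direction is sufficient, and the central subspace does not exist. We determine what can still be learned.

The $p$ predictors take $k$ integer levels. They may be dependent, provided that each level has conditional probability bounded below. The mean of a bounded response is a nondegenerate Lipschitz function of $d$ indices, and a fraction $\varepsilon$ of the $n$ observations is contaminated. Our main results hold for all but a vanishing fraction of subspaces as $p\to\infty$, for the worst link, and up to a factor $\exp(p^{5/6})$.

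Among subspaces in which no predictor has a large weight, the true one is identified to within $k^{-p/d}$ and no better. The best estimation error is the supremum of those $\delta$ for which $n\delta^2\tau(\delta^{-d})\le1$ or $\delta\tau(\delta^{-d})\le\varepsilon$, where $\tau(M)$ is the probability outside the $M$ most likely predictor values. To attain it, our estimator needs the law of the predictors only when $d\ge3$. For i.i.d. predictors, clean data and $p$ proportional to $\log n$, the rate $n^{-1/2+o(1)}$ is attainable exactly when the entropy of the predictor vector is at least $(d/2-o(1))\log n$.

## 1. Introduction

Sufficient dimension reduction replaces a $p$-dimensional predictor $X$ by a few linear combinations that carry all its information about a response $Y$ (Cook, 1998). Its theory has been built mainly for continuous predictors. Sliced inverse regression (Li, 1991) relies on the linearity condition, and the estimators of Xia et al. (2002) and Ma and Zhu (2013) rely on smooth densities. Optimal rates have been studied for normal predictors (Lin et al., 2021). Categorical predictors have been treated by conditioning on them (Chiaromonte et al., 2002), or through a parametric model for $X$ given $Y$ (Cook and Li, 2009; Bura et al., 2016). Sheng and Yin (2016), using distance covariance, and Zhang and Chen (2019), using the more robust ball covariance, proposed model-free methods that accept discrete predictors. The latter paper even reports an average error of 0.00 for distance covariance with Poisson predictors.

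It is not clear what such methods estimate. If $X$ has countable support, then $x\mapsto b^Tx$ is one-to-one on that support for almost every $b$ (cf. Bierens and Hartog, 1988). Almost every line is therefore a dimension-reduction subspace, and for $p\ge2$ the central subspace exists only if $Y$ is independent of $X$. For this reason the theory of index models assumes a continuous regressor (Ichimura, 1993; Horowitz and Härdle, 1996), or settles for bounds (Komarova, 2013). We know of no earlier result that gives the size of the ambiguity for a general Lipschitz link, or the best rate of estimation.

In this paper we answer both questions for predictors with finitely many levels whose conditional probabilities are bounded below. As in Hall and Li (1993) and Leeb (2013), the statements concern most subspaces in high dimension. The ambiguity is exponentially small in $p$, and we find its exponent. We then find the optimal error for every sample size and every contamination level up to $1/2$, within a subexponential factor in $p$. The design enters only through the probability left outside its most likely cells. In particular, about $(d/2)\log_2n$ fair binary predictors are necessary and sufficient for the parametric exponent. We also give a local explanation of the exact recovery seen by Zhang and Chen (2019).

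Section 2 presents the model, the estimator and the main theorems. Section 3 works out two examples, and Section 4 concludes. Proofs are collected in the Appendix.

## 2. Method

### 2.1. Dimension reduction with discrete predictors

Let $X$ have law $P$ on $\mathcal X=\{0,\dots,k-1\}^p$, where $k\ge2$. Let $Y$ lie in the unit ball of $\mathbb R^q$, and suppose that

$$E(Y\mid X)=g(B^TX),\tag{2.1}$$

where $B$ is a $p\times d$ matrix with orthonormal columns. A categorical, multivariate or heavy-tailed response can be represented by its vector of category or slice indicators. In that case $g$ is the whole conditional distribution of the sliced response. Subspaces are compared by $\Delta(B,\beta)=\|BB^T-\beta\beta^T\|$, where $\|\cdot\|$ is the operator norm.

Let $\mathcal L$ be the set of $L$-Lipschitz maps from $\mathbb R^d$ to the unit ball of $\mathbb R^q$. We fix $k,d,q,L$, a number $\kappa\in(0,1/k]$, and $0<\lambda\le\min(L/2,1/4)$. We use the following conditions.

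**(1)** $\Pr(X_j=a\mid X_i,\ i\ne j)\ge\kappa$ for every $j$ and every level $a$.

**(2)** $g\in\mathcal L$, and for every direction $e\in\mathbb R^d$ there are $u,u'$ in the unit ball with $u'-u$ parallel to $e$ and $|g(u')-g(u)|\ge\lambda$.

Condition (1) involves no linearity, symmetry or independence. It covers Markov chains with positive transition probabilities and Ising models with bounded local fields. Condition (2) says that the link is Lipschitz and uses all $d$ indices.

A statement holds *for most* $B$ if it holds on a set of Haar probability at least $1-\eta_p$. Here $\eta_p\to0$ depends only on the fixed constants. The set may depend on $P$, $n$ and $\varepsilon$, but not on the link. Let $\mathcal D$ be the set of $p\times d$ matrices with orthonormal columns whose rows all have norm at most $p^{-1/3}$. Most $B$ belong to $\mathcal D$. Throughout,

$$K=\exp(p^{5/6}).$$

### 2.2. Identification

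**Theorem 1.** *For most $B$, both of the following hold.*

*(a) Let $g$ satisfy Condition (2). If $\beta\in\mathcal D$, $g'\in\mathcal L$ and $g'(\beta^Tx)=g(B^Tx)$ on $\mathcal X$, then $\Delta(B,\beta)\le Kk^{-p/d}$.*

*(b) There are a link $g$ satisfying Condition (2) and $\beta\in\mathcal D$ such that $g(\beta^Tx)=g(B^Tx)$ on $\mathcal X$ and $\Delta(B,\beta)\ge k^{-p/d}/K$.*

Thus the reductions in $\mathcal D$ that admit a link in $\mathcal L$ form one exponentially small cluster. This cluster is the natural substitute for the central subspace.

**Remark 1** (*On the restrictions*). Some restriction on the weights is necessary. If $d=1$ and $g$ has period $t$, then $b$ and $b+te_1$ give the same regression.

Exceptional subspaces also exist within $\mathcal D$. Take $b=p^{-1/2}(1,\dots,1)^T$ and $b'=b+e_1/(2k\sqrt p)$. Then $|b^T(x-x')|\le2|b'^T(x-x')|$ on $\mathcal X$. Every Lipschitz function of $b^Tx$ is therefore a function of $b'^Tx$ with at most twice the Lipschitz constant, although the angle between $b$ and $b'$ is of order $p^{-1/2}$.

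### 2.3. Robust estimation

Let $0\le\varepsilon\le1/2$. We observe $n$ independent pairs $(X_i,Y_i)$ from $(1-\varepsilon)P_{X,Y}+\varepsilon G$, where $G$ is an arbitrary law on the same sample space (Huber, 1964). Write $\mathcal P(B)$ for the set of such laws in which $P_{X,Y}$ has marginal $P$ and satisfies (2.1) and Condition (2). Define

$$\tau(M)=\min_{A\subset\mathcal X,\ |A|\le M}P(\mathcal X\setminus A),$$

$$r=\sup\{\delta\in(0,1]:\ n\delta^2\tau(\delta^{-d})\le1\ \text{ or }\ \delta\tau(\delta^{-d})\le\varepsilon\}.\tag{2.2}$$

Both expressions in (2.2) are nondecreasing in $\delta$, and $r\ge k^{-p/d}$. Define $\tilde r$ in the same way with $\delta^2$ replaced by $\delta^{\max(2,d)}$. Then $\tilde r=r$ for $d\le2$.

The estimator follows the idea of testing between convex hypotheses (Birgé, 1983; Goldenshluger et al., 2015). It uses $L$, $\lambda$, $\varepsilon$ and a reference measure $Q$, which is either $P$ or the empirical law of $X_1,\dots,X_n$. We write $Qf=\int f\,dQ$.

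*Step 1.* Choose an $e^{-p^2}$-net $\mathcal N\subset\mathcal D$ in operator norm, with $\log|\mathcal N|=O(p^3)$. Cover $\mathcal L$ by finitely many sets

$$\mathcal L_j=\{g\in\mathcal L:\ \sup_{|u|\le1}|g(u)-g_j(u)|\le\lambda/8\}.$$

A candidate is a pair $h=(\beta,j)$ with $\beta\in\mathcal N$. It defines a compact convex set $\mathcal F_h=\{x\mapsto g(\beta^Tx):g\in\mathcal L_j\}$ of functions on $\mathcal X$.

*Step 2.* Let $\Phi_\gamma(z)$ equal $|z|^2/2$ for $|z|\le\gamma$ and $\gamma|z|-\gamma^2/2$ otherwise. For every pair $h,h'$ and every $\gamma\in\{1,1/2,\dots,2^{-p^2}\}$, let $D^*$ minimize $Q\Phi_\gamma(D)$ over $D\in\mathcal F_h-\mathcal F_{h'}$. Put

$$w=D^*\min(1,\gamma/|D^*|),\qquad V=Q|w|^2,$$

$$t_w=p^3\sqrt{V/n}+p^5\gamma\,(n^{-1}+\varepsilon+e^{-p^2}).$$

*Step 3.* Accept $h$ if, for each $w$ from Step 2, some $f\in\mathcal F_h$ satisfies

$$\Big|n^{-1}\sum_iw(X_i)^TY_i-Q(w^Tf)\Big|\le t_w.$$

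Let $\hat B$ be the matrix of the first accepted candidate in a fixed order, and choose it arbitrarily if there is none.

**Theorem 2.** *Let $P$ satisfy Condition (1), let $n\ge1$, and let $0\le\varepsilon\le1/2$.*

*(a) If $Q=P$, then for most $B$,*

$$\sup_{\mathcal P(B)}\Pr\{\Delta(\hat B,B)>Kr\}\le\eta_p.$$

*If $Q$ is the empirical law, the same holds with $\tilde r$ in place of $r$.*

*(b) Let $\check B$ be any estimator, possibly depending on $P$ and $\varepsilon$. Every Borel set of matrices $B$ on which*

$$\sup_{\mathcal P(B)}\Pr\{\Delta(\check B,B)>r/K\}\le1/3$$

*has Haar probability at most $\eta_p$.*

Formula (2.2) has a simple interpretation. At resolution $\delta$ the index space has about $\delta^{-d}$ distinguishable places. A Lipschitz link can be flat around that many cells, and observations in those cells say nothing about a rotation of size $\delta$. Only the remaining fraction $\tau(\delta^{-d})$ of the sample is informative. The harder half of the theorem shows that this fraction always is informative, against all rotations and all links at once.

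**Remark 2** (*On the scope*). We have $K=n^{o(1)}$ when $p=o\{(\log n)^{6/5}\}$. This includes the range $p\asymp\log n$, where the transitions described below occur. For much larger $p$ the upper bound is uninformative. The estimator is a theoretical benchmark and is not computationally practical.

## 3. Examples

**Independent predictors.** Let $H$ denote Shannon entropy and $D(\cdot\|\cdot)$ Kullback–Leibler divergence. For a product design, $\tau$ is the error probability of optimal fixed-length source coding (Csiszár and Körner, 2011), and the rate is explicit.

**Corollary 1.** *Let the coordinates of $X$ be i.i.d. with a fixed positive mass function $\pi$. Suppose that $p^{-1}\log n\to\alpha\in(0,\infty)$ and $\varepsilon=e^{-\theta p}$, where $\theta\in(0,\infty]$. Then $r$, $Kr$ and $r/K$ all equal $\exp\{-(\rho+o(1))p\}$, where*

$$\rho=\max_\mu\min\Big\{\frac{H(\mu)}d,\ \frac{\alpha-D(\mu\|\pi)}2,\ \theta-D(\mu\|\pi)\Big\}$$

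*and $\mu$ ranges over the laws on $\{0,\dots,k-1\}$.*

For clean data this gives the following regimes, where $\alpha_*=(2/d)\log k+D(\mathrm{uniform}\|\pi)$.

| Sample size | Optimal error |
|---|---|
| $\alpha\le2H(\pi)/d$ | $n^{-1/2+o(1)}$ |
| $2H(\pi)/d<\alpha<\alpha_*$ | $n^{-\rho/\alpha+o(1)}$, with $\rho/\alpha<1/2$ |
| $\alpha\ge\alpha_*$ | $k^{-(1+o(1))p/d}$, the identification limit |

The first line is the entropy threshold $H(X)\ge(d/2-o(1))\log n$. For uniform $\pi$ the middle regime is empty, and the error is $n^{-1/2}+\varepsilon+k^{-p/d}$ up to a factor $e^{o(p)}$.

**Exact recovery by distance covariance.** In Model (A), Part (3), of Zhang and Chen (2019), the response depends on two of six independent Poisson coordinates. Such a subspace is exceptional, because many cells share the same index value. These ties put a cusp in the objective function.

**Proposition 1.** *Fix $p$, and let $X=(X',X'')\in\mathbb Z^d\times\mathbb Z^{p-d}$ have a nonsingular covariance matrix. The response may be unbounded, but assume $E|X|^4+E|Y|^2<\infty$. Suppose that $(X',Y)$ is independent of $X''$, and that $Y$ is not independent of $X'$.*

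*Regard the sample distance covariance of $\beta^TX$ and $Y$, under $\beta^T\hat\Sigma\beta=I_d$, as a function of the span of $\beta$. For clean data, with probability tending to one as $n\to\infty$, it has a strict local maximum exactly at the span of the first $d$ coordinates.*

An optimizer can therefore return that subspace with no error at all. The proposition concerns local maxima at special subspaces, so it does not conflict with Theorem 2(b).

## 4. Conclusion

Discrete predictors have no central subspace, but under Conditions (1) and (2) a Lipschitz link determines most subspaces, within $\mathcal D$, to exponential accuracy. Up to the factor $K$, formula (2.2) gives the combined cost of sampling, contamination and discreteness. It remains open whether knowledge of the design is needed for $d\ge3$, whether $K$ can be made polynomial, and how the exponents change for smoother links.

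## Appendix

The letters $c$ and $C$ denote positive numbers that depend only on the fixed constants, and $p$ is assumed large. Put $m=\lceil p^{3/4}\rceil$ and $I_0=\{1,\dots,m\}$. Let $x^I$ be $x$ with its coordinates in $I$ set to zero. The letter $U$ always denotes a $p\times d$ matrix.

Represent a Haar matrix as $B=\Gamma S$, where $\Gamma$ has i.i.d. $N(0,1/p)$ entries and $S=(\Gamma^T\Gamma)^{-1/2}$. With probability tending to one, the singular values of $S$ lie in $[1/2,2]$ and every row of $B$ has norm at most $p^{-1/2}\log p$. We always intersect with this event.

Linearly independent integer vectors $v_1,\dots,v_s$ have Gram determinant at least one. Hence

$$\text{the joint density of }\sqrt p\,\Gamma^Tv_1,\dots,\sqrt p\,\Gamma^Tv_s\text{ is at most }1.\tag{A.1}$$

The first lemma says that the fine position of $B^Tx$ is unrelated to the coarse position of every other projection. Its second-moment step is in the spirit of Kaufman (1968) and of the leftover hash lemma (Impagliazzo et al., 1989). Low-degree polynomials give uniformity over projections, as in Diakonikolas et al. (2010).

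**Lemma 1.** *Let $\nu$ be a probability on $\mathcal X$ with atoms at most $1/M$, and suppose that $\delta_0=M^{-1/d}\exp(p^{4/5})\le1$. For most $B$, the following holds for all $|I|\le2m$, $\|U\|\le1$ and $|s|\le p^{-3}$. If $F:\mathbb R^d\times\mathbb R^d\to[0,1]$ satisfies*

$$|F(t,y)-F(t',y')|\le2L(|t-t'|/\delta_0+|y-y'|),$$

*then*

$$\Big|\int\{F(B^Tx^I+s,U^Tx^I)-F(B^Tx^I,U^Tx^I)\}\,d\nu(x)\Big|\le Cp^{-1/5}.$$

**Proof.** Put $T=p^2$, $\Omega=p^2/\delta_0$ and $W=p^{1/5}$. For a monomial $\chi$ of degree at most $m$ in the coordinates of $x/k$, define

$$\hat\nu_{\chi,I}(\xi)=\int\chi(x^I)e^{i\xi^Tx^I}d\nu(x).$$

The law of $x^I$ has atoms at most $k^{2m}/M$, and distinct lattice points are at distance at least one. Expanding the square therefore gives

$$E|\hat\nu_{\chi,I}(\Gamma\omega)|^2\le k^{2m}/M+e^{-|\omega|^2/(2p)}.$$

Integrate over $T/2\le|\omega|\le4\Omega$, and sum over the at most $(p+1)^{3m}$ pairs $(\chi,I)$. Since $\Omega^d/M=p^{2d}\exp(-dp^{4/5})$, the result is at most $\exp\{-(d-o(1))p^{4/5}\}$. By Markov's inequality and the substitution $\omega\mapsto S\omega$, for most $B$,

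$$\int_{T\le|\omega|\le2\Omega}|\hat\nu_{\chi,I}(B\omega)|^2d\omega\le\exp(-p^{4/5}/2)\quad\text{for all }\chi,I.\tag{A.2}$$

Only arguments with $|t|,|y|\le k\sqrt p$ matter. After multiplying by a Lipschitz cutoff, we may assume that $F$ vanishes when $|t|$ or $|y|$ exceeds $k\sqrt p+1$.

Let $\psi$ be a Schwartz function whose Fourier transform equals one on the unit ball and vanishes outside the ball of radius two. Write $\psi_a=a^d\psi(a\,\cdot)$, and put

$$F_1=F*(\psi_\Omega\otimes\psi_W),\qquad F_0=F*(\psi_T\otimes\psi_W).$$

Then $\|F-F_1\|_\infty\le Cp^{-1/5}$. Also, $F_0$ is $CT$-Lipschitz in $t$, so the shift changes it by at most $C/p$. It remains to show that the integral of $F_1-F_0$ is negligible at every shift.

Fourier inversion in $y$ gives

$$(F_1-F_0)(t,y)=\int_{|\zeta|\le2W}f_\zeta(t)e^{i\zeta^Ty}d\zeta.$$

Here $\|f_\zeta\|_\infty+\|f_\zeta\|_2\le p^C$, and the Fourier transform of $f_\zeta$ is supported in $T\le|\omega|\le2\Omega$.

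We have $k\|U\zeta\|_1\le2kp^{7/10}$. On $\mathcal X$, the function $e^{i(U\zeta)^Tx}$ therefore differs from its Taylor polynomial of degree $m$ by at most $e^{-m}$. This error contributes at most $p^Ce^{-m}$. The polynomial has the form $\sum_\chi c_\chi\chi$ with $\sum_\chi|c_\chi|\le\exp(2kp^{7/10})$.

By Fourier inversion in $t$, the Cauchy–Schwarz inequality and (A.2),

$$\Big|\int\chi(x^I)f_\zeta(B^Tx^I+s)\,d\nu\Big|\le p^C\exp(-p^{4/5}/4).$$

The polynomial thus contributes at most $p^C\exp(2kp^{7/10}-p^{4/5}/4)$, which proves the lemma. □

The next lemma uses the second-moment method for random subset sums (cf. Karmarkar et al., 1986).

**Lemma 2.** *For most $B$, the following holds for all $\|U\|\le1$, all index sets $I'$ with $|I'|\le p^{2/3}$, and all $|y|\le(\log p)^3$. Some $z\in\{0,1\}^p$ supported in $I_0\setminus I'$ satisfies $|B^Tz-y|\le p^{-3}/2$. If $|y|\le p^{-1/7}\log p$, we can also require $|\operatorname{supp}z|\le\sqrt p$ and $|U^Tz|\le p^{-1/60}$.*

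**Proof.** Form $\lfloor m/\ell\rfloor$ disjoint blocks in $I_0$, each of size $\ell=\lceil(\log p)^2\rceil$. Fix a block and a target $y_0$ with $|y_0|\le2/\sqrt p$. Let $Z$ count the nonzero binary vectors $z$ on the block with $|\Gamma^Tz-y_0|\le p^{-5}$. Then

$$EZ\ge c2^\ell\ell^{-d/2}p^{-9d/2}\ge1.$$

Two distinct nonzero binary vectors are linearly independent. By (A.1),

$$EZ^2\le EZ+C4^\ell p^{-9d}\le C\ell^d(EZ)^2.$$

Hence $\Pr(Z>0)\ge c\ell^{-d}$.

The blocks are independent. Apply Chernoff's bound and a union bound over a $p^{-5}$-net of targets. For most $B$, every target of norm at most $1/\sqrt p$ is then approximated by $B^Tz$, within $4p^{-5}$, in at least $b$ different blocks, where $b=p^{3/4}(\log p)^{-C}$.

If $y=0$, take $z=0$. Otherwise put $N=\lceil|y|\sqrt p\rceil$ and consider the blocks that approximate $y/N$. Discard those that meet $I'$. Discard also those on which the squared Frobenius norm of $U$ exceeds $2d/b$; there are at most $b/2$ of these. At least $b/2-p^{2/3}\ge N$ blocks remain.

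Let $z$ be the sum of the solutions from $N$ of them. Then

$$|B^Tz-y|\le4Np^{-5},\qquad|\operatorname{supp}z|\le N\ell,\qquad|U^Tz|\le N(2d\ell/b)^{1/2}.$$

The first bound gives the first claim. For the second claim, $N\le p^{5/14}\log p+1$, so $N\ell\le\sqrt p$ and $|U^Tz|\le p^{-1/56}(\log p)^C$. □

For $\beta\in\mathcal D$ with $\delta=\Delta(B,\beta)>0$, write

$$\beta=BR+\delta U,\qquad R=B^T\beta,\qquad B^TU=0,\qquad\|U\|=1.\tag{A.3}$$

We now find a lattice step that, up to a tiny shift, moves $B^Tx$ much more than it moves $\beta^Tx$.

**Lemma 3.** *For most $B$ and every such $\beta$, there are $v\in\{-1,0,1\}^p$ with $|\operatorname{supp}v|\le41\sqrt p$ and $s\in\mathbb R^d$ with $|s|\le p^{-3}/2$ such that $a=B^Tv-s$ satisfies*

$$\frac{\delta}{2\log p}\le|a|\le\min\Big(C\delta,\frac2{\log p}\Big),\qquad|R^Ta+\delta U^Tv|\le p^{-1/60}\delta.$$

**Proof.** We use randomized rounding (Raghavan and Thompson, 1987). Given $|u|\le1$, let $\tilde v_j=\operatorname{sign}(u_j)$ with probability $|u_j|$ and $\tilde v_j=0$ otherwise, independently over $j$. Then $E|\operatorname{supp}\tilde v|\le\sqrt p$. For a matrix $A$ with rows $A_j$,

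$$E|A^T(\tilde v-u)|^2\le\sum_j|u_j||A_j|^2\le\|A\|_F\max_j|A_j|.$$

By Markov's inequality, with probability at least $9/10$,

$$|\operatorname{supp}\tilde v|\le40\sqrt p,\quad|B^T(\tilde v-u)|\le p^{-1/5},\quad|\beta^T(\tilde v-u)|\le Cp^{-1/6},\quad|U^T\tilde v|\le C.\tag{A.4}$$

Suppose first that $\delta\ge p^{-1/7}$. Choose $u$ with $\beta^Tu=0$, $|u|=1/\log p$ and $|B^Tu|=\delta/\log p$. Take $v=\tilde v$ satisfying (A.4), and take $s=0$. Then $|a|=(1+o(1))\delta/\log p$, and

$$|R^Ta+\delta U^Tv|=|\beta^Tv|\le Cp^{-1/42}\delta.$$

Suppose next that $\delta<p^{-1/7}$. The singular values of $R$ then lie in $[1/2,1]$. Let $u$ be a leading left singular vector of $U$, so that $B^Tu=0$. The nonnegative variable $u^T\tilde v$ has mean one and second moment at most two. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $1/8$. Some $\tilde v$ therefore satisfies both (A.4) and $|U^T\tilde v|\ge1/2$.

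Put $a=-\delta(R^T)^{-1}U^T\tilde v$, so that $\delta/2\le|a|\le C\delta$. Apply Lemma 2 with $I'=\operatorname{supp}\tilde v$ and $y=a-B^T\tilde v$, noting that $|y|\le p^{-1/7}\log p$. Set $v=\tilde v+z$ and $s=B^Tz-y$. Then $B^Tv-s=a$ and $R^Ta+\delta U^Tv=\delta U^Tz$, as required. □

**Lemma 4** (*Separation*). *Assume Condition (1), $\tau(M)>0$ and $\delta_0=M^{-1/d}\exp(p^{4/5})\le1$. For most $B$, the following holds. If $g$ satisfies Condition (2) with $\lambda/2$ in place of $\lambda$, if $g'\in\mathcal L$, and if $\beta\in\mathcal D$ has $\delta=\Delta(B,\beta)\ge\delta_0$, then*

$$P\{x:\ |g(B^Tx)-g'(\beta^Tx)|>\delta/p\}\ge\tau(M)\exp(-p^{4/5}).\tag{A.5}$$

**Proof.** We first show that

$$\int_{|t|\le2}|g(t+a)-g(t)|\,dt\ge c|a|\qquad\text{for }0<|a|\le a_0=\lambda/(12L).\tag{A.6}$$

Choose $u,u'$ from Condition (2), ordered so that $u'-u$ is a positive multiple of $a$. Let $N=\lfloor|u'-u|/|a|\rfloor\le2/|a|$. For $|t-u|\le a_0$,

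$$|g(t+Na)-g(t)|\ge\lambda/2-3La_0=\lambda/4.$$

Telescoping into $N$ increments and integrating over such $t$ proves (A.6).

Next let $p_*$ be the $(\lfloor M\rfloor+1)$-th largest atom of $P$. Let $\nu(x)$ be proportional to $\min\{P(x),p_*\}$. The normalizing constant is at least $\max\{\tau(M),Mp_*\}$. Hence $\nu\le P/\tau(M)$, and the atoms of $\nu$ are at most $1/M$.

The Haar expectation of $\int|B^Tx^{I_0}|^2d\nu$ is at most $dk^2$. So most $B$ satisfy Lemmas 1–3 and

$$\nu\{|B^Tx^{I_0}|\le\log p\}\ge1/2.\tag{A.7}$$

Fix such a $B$, and suppose that (A.5) fails. Take $v,s,a$ from Lemma 3, and put $I=I_0\cup\operatorname{supp}v$, so that $|I|\le2m$. With the notation (A.3), define

$$F(t,y)=\min\{1,\ |g(t)-g'(R^Tt+\delta y)|/\delta\}.$$

This function and its translates satisfy the hypothesis of Lemma 1.

Let $z$ be a binary vector supported in $I$. By Condition (1), given the coordinates outside $I$, the vector $X$ agrees with $z$ on $I$ with probability at least $\kappa^{2m}$. If $\mathcal E$ is the event in (A.5), it follows that

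$$\nu\{x:x^I+z\in\mathcal E\}\le\kappa^{-2m}P(\mathcal E)/\tau(M)\le1/p.$$

Hence $\int F(B^T(x^I+z),U^T(x^I+z))\,d\nu\le2/p$. By Lemma 1, for all $|s'|\le p^{-3}$,

$$\int F\big(B^T(x^I+z)+s',\,U^T(x^I+z)\big)\,d\nu\le Cp^{-1/5}.\tag{A.8}$$

Write $v=v^+-v^-$ with disjointly supported binary vectors, and note that $|B^Tv^-|\le41\log p$. Fix $|y|\le(\log p)^2$. Lemma 2 gives a binary $z$ supported in $I_0\setminus\operatorname{supp}v$ for which $s_1=y-B^T(z+v^-)$ has norm at most $p^{-3}/2$.

Apply (A.8) to the pairs $(z+v^-,s_1)$ and $(z+v^+,s_1-s)$. The two arguments of $g$ are $B^Tx^I+y$ and $B^Tx^I+y+a$. The two arguments of $g'$ differ by $R^Ta+\delta U^Tv$, which has norm at most $p^{-1/60}\delta$. Since $|g(t+a)-g(t)|\le C\delta$, the triangle inequality gives

$$\int|g(B^Tx^I+y+a)-g(B^Tx^I+y)|\,d\nu\le C\delta p^{-1/60}.$$

Integrate this over $|y|\le(\log p)^2$. On the event in (A.7), $|B^Tx^I|\le(1+41k)\log p$, so the points $B^Tx^I+y$ cover the ball of radius two. By (A.6),

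$$c|a|\le C\delta p^{-1/60}(\log p)^{2d}.$$

This contradicts $|a|\ge\delta/(2\log p)$. □

**Lemma 5** (*A link that is flat near many cells*). *Let $0<\delta\le1$ and $\sigma=\delta K^{-1/2}$, and let $A\subset\mathcal X$ have $|A|\le\delta^{-d}$. For most $B$, some $g:\mathbb R^d\to[1/4,3/4]$ satisfies Condition (2) and is constant on each closed ball of radius $\sigma$ centred at $B^Tx$, $x\in A$.*

Here scalars are identified with the first coordinate of $\mathbb R^q$.

**Proof.** Put $\sigma_1=\delta K^{-1/4}$ and $s=\lceil\sqrt p\rceil$. We claim that, for most $B$, no ball of radius $\sigma_1$ contains $B^Tx$ for more than $k^s$ points $x\in A$.

An affine subspace of dimension $j$ projects injectively onto some $j$ coordinates, so it contains at most $k^j$ points of $\mathcal X$. If the claim fails, there are thus affinely independent $x_0,\dots,x_s\in A$ with $|\Gamma^T(x_i-x_0)|\le4\sigma_1$ for all $i$. By (A.1), this has probability at most

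$$|A|^{s+1}(C\sqrt p\,\sigma_1)^{ds}\le k^p(C\sqrt p\,K^{-1/4})^{ds}\longrightarrow0.$$

Let $\vartheta(u)$ be the infimum, over polygonal paths from $0$ to $u$, of the length lying outside the balls of radius $\sigma$. The function $\vartheta$ is 1-Lipschitz and is constant on each of these balls.

Take a path from $0$ to a unit vector. Cut it each time it first reaches distance $\sigma_1/2$ from the previous cut point. This produces at least $2/\sigma_1-1$ complete pieces, and each meets at most $k^s$ of the balls.

On one piece, the distance from its starting point takes every value in $[0,\sigma_1/2]$. Each ball accounts for an interval of these values of length at most $2\sigma$. The piece therefore has length at least $\sigma_1/2-2\sigma k^s\ge3\sigma_1/8$ outside the balls.

It follows that $\vartheta\ge1/2$ on the unit sphere, while $\vartheta(0)=0$. Take $g=1/4+2\lambda\min(1,\vartheta)$. □

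We also need a family of small rotations. Let $J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and with a final zero if $p$ is odd. Put $B_\phi=e^{\phi J}B$.

If $b$ is the first column of a Haar matrix $B$, then $b^TJb=0$ and $|Jb|\to1$ in probability. Given $b$, each other column is uniform on the unit sphere of $b^\perp$. Hence $|(I_p-BB^T)Jb|\ge3/4$ for most $B$. For such $B$ and $|\phi|\le1/4$,

$$\Delta(B_\phi,B)\ge|\phi|/2,\qquad\|B_\phi-B\|\le|\phi|.\tag{A.9}$$

In particular, $|B_\phi^Tx-B^Tx|\le\sigma$ on $\mathcal X$ whenever $|\phi|\le\phi_0=\sigma/(k\sqrt p)$.

### Proof of Theorem 1

For (a), apply Lemma 4 with $P$ uniform and $M=k^p-1$. Then $\tau(M)>0$ and $\delta_0\le Kk^{-p/d}$.

For (b), apply Lemma 5 with $A=\mathcal X$ and $\delta=k^{-p/d}$, and take $\beta=B_{\phi_0}$. The two regressions agree on $\mathcal X$. By (A.9), $\beta\in\mathcal D$ and $\Delta(B,\beta)\ge\phi_0/2\ge k^{-p/d}/K$. □

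### Proof of Theorem 2

**(a)** Let $h_0=(\beta_0,j_0)$ be a candidate with $\|\beta_0-B\|\le e^{-p^2}$ such that $\mathcal L_{j_0}$ contains the true link. Every member of $\mathcal L_{j_0}$ satisfies Condition (2) with $\lambda/2$.

*The candidate $h_0$ is accepted.* Step 2 produces $\exp\{O(p^3)\}$ functions $w$. Except with probability $e^{-p^4}$, at most $2n\varepsilon+Cp^4$ observations are contaminated. Each of them affects the comparison in Step 3 by at most $2\gamma/n$.

If $Q=P$, couple the sample with a clean one. The clean summands $w(X_i)^TY_i$ are bounded by $\gamma$ and have variance at most $V$.

If $Q$ is empirical, condition on all the $X_i$ and on the contamination indicators. This fixes $w$. The clean terms $w(X_i)^T\{Y_i-g(B^TX_i)\}$ are then independent, centred and bounded by $2\gamma$, with total variance at most $nV$.

In both cases Bernstein's inequality bounds the clean deviation by $C(p^2\sqrt{V/n}+\gamma p^4/n)$, except with probability $2e^{-p^4}$. Replacing $B$ by $\beta_0$ costs at most $\gamma Lk\sqrt p\,e^{-p^2}$. A union bound shows that $h_0$ is accepted with probability tending to one.

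*Two accepted candidates have small $V$.* Let $w$ be built from $h_0$, $h$ and $\gamma$. Since $w=\nabla\Phi_\gamma(D^*)$, the first-order condition gives

$$Q\{w^T(f-f')\}\ge Q(w^TD^*)\ge V\qquad(f\in\mathcal F_{h_0},\ f'\in\mathcal F_h).$$

If both candidates are accepted, then $V\le2t_w$. Consequently

$$V\le8p^6(n^{-1}+\gamma\varepsilon+\gamma e^{-p^2}).\tag{A.10}$$

*Distant candidates have large $V$.* Put $(\delta,d_*)=(2r,2)$ if $Q=P$, and $(\delta,d_*)=(2\tilde r,\max(2,d))$ otherwise. We may assume $\delta K<2$, since $\Delta\le1$. With $\tau=\tau(\delta^{-d})$, the definition of the rate gives

$$n\delta^2\tau\ge n\delta^{d_*}\tau>1,\qquad\delta\tau>\varepsilon.$$

In particular $\tau>0$, which implies $\tau\ge\kappa^p$ and $\delta\ge k^{-p}$.

Choose $\gamma$ from the grid in $(\delta K/(16p),\,\delta K/(8p)]$, and put $\tau_1=\tau\exp(-p^{4/5})$. Apply Lemma 4 with $M=\delta^{-d}$. For most $B$, all $\beta\in\mathcal N$ with $\Delta(B,\beta)>\delta K/2$, and all $g_1\in\mathcal L_{j_0}$ and $g_2\in\mathcal L$,

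$$P\{|g_1(B^Tx)-g_2(\beta^Tx)|>4\gamma\}\ge\tau_1.\tag{A.11}$$

We claim that, with probability tending to one and simultaneously for these triples,

$$Q\{|g_1(\beta_0^Tx)-g_2(\beta^Tx)|\ge\gamma\}\ge\tau_1/4.\tag{A.12}$$

Replacing $B$ by $\beta_0$ changes $g_1$ by less than $\gamma$, so the claim is immediate when $Q=P$.

For empirical $Q$, take $\gamma$-nets of $\mathcal L_{j_0}$ and $\mathcal L$ in the supremum norm on the ball of radius $k\sqrt p$. By the entropy bound for Lipschitz functions (Kolmogorov and Tikhomirov, 1961), they can be chosen with log-cardinality at most $C(\sqrt p/\gamma)^d$. Together with $\mathcal N$, this gives at most $\exp\{p^C(\delta K)^{-d_*}\}$ triples.

For each triple, at least $n\tau_1/4$ observations fall in the event (A.11), except with probability $e^{-n\tau_1/16}$. Since $n\tau_1>\delta^{-d_*}\exp(-p^{4/5})$, the union bound tends to zero. Passing from the nets to all links costs $2\gamma$, and (A.12) follows.

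For a distant candidate, (A.12) gives $V\ge\gamma^2\tau_1/4$. Therefore

$$nV\ge K^{1/2},\qquad V/\gamma\ge K^{1/2}\delta\tau\ge K^{1/2}\max(\varepsilon,e^{-p^2}).$$

This contradicts (A.10). So no distant candidate is accepted, which proves (a).

**(b)** Put $\delta=r/2$, and let $A$ attain $\tau=\tau(\delta^{-d})$. Then $n\delta^2\tau\le1$ or $\delta\tau\le\varepsilon$. Let $\mathcal G$ be a Borel set of Haar probability $1-o(1)$ on which Lemma 5 and (A.9) hold.

Fix $B\in\mathcal G$ and $|\phi|\le\phi_0$, and let $g$ be the link from Lemma 5. Consider binary responses with success probabilities $g(B^Tx)$ and $g(B_\phi^Tx)$. These probabilities lie in $[1/4,3/4]$, agree on $A$, and differ by at most $L\sigma$ elsewhere. The joint laws $P_1$ and $P_2$ therefore have divergence at most $C\sigma^2\tau$ and total variation distance at most $L\sigma\tau$.

If $n\delta^2\tau\le1$, use $P_1$ and $P_2$ as their own contaminations. By Pinsker's inequality, the two sample laws are within $CK^{-1/2}$ in total variation.

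If $\delta\tau\le\varepsilon$, the measure $(1-\varepsilon)\max(P_1,P_2)$ has mass at most one. Completing it to a probability gives a common contaminated law, as in Chen et al. (2018).

Let $\mathcal S$ be a Borel set as in the statement. In either case, if $B\in\mathcal S\cap\mathcal G$ and $B_\phi\in\mathcal S$, then with positive probability $\check B$ is within $r/K$ of both. By (A.9), this forces $|\phi|\le4r/K$.

Now put $\phi_j=5jr/K$ for $j=1,\dots,p$. These angles are all at most $\phi_0$. By the preceding paragraph, the sets $e^{\phi_jJ}(\mathcal S\cap\mathcal G)$ are pairwise disjoint. They have equal Haar probability, so $\mathcal S$ has probability at most $1/p+o(1)$. □

### Proof of Corollary 1

There are at most $(p+1)^k$ types. Up to polynomial factors in $p$, the class of type $\mu$ has $e^{pH(\mu)}$ equally likely members and probability $e^{-pD(\mu\|\pi)}$ (Csiszár and Körner, 2011, Chapter 2). Let $\delta=e^{-\rho'p}$.

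If $0<\rho'<\rho$, take a type close to a maximizer $\mu$. Its class has at least $2\delta^{-d}$ members, so $\tau=\tau(\delta^{-d})$ is at least half its probability. This gives $n\delta^2\tau>1$ and $\delta\tau>\varepsilon$. Hence $r\le\delta$.

If $\rho'>\rho$, the classes with $H(\mu)\le d\rho$ together have at most $\delta^{-d}$ members. Every other type has $D(\mu\|\pi)\ge\min(\alpha-2\rho,\theta-\rho)$. This gives $n\delta^2\tau\le1$ or $\delta\tau\le\varepsilon$. Hence $r\ge\delta$. □

### Proof of Proposition 1

The squared sample distance covariance equals $n^{-2}\sum_{i,j}H_{ij}|\beta^T(X_i-X_j)|$, where $(H_{ij})$ is the doubly centred distance matrix of the responses. Write $X_i-X_j=(v'_{ij},v''_{ij})$.

Nearby subspaces are spanned by $\beta=(I_d,A^T)^TS_A$, where $S_A$ is the symmetric normalizing matrix. The off-diagonal block of $\hat\Sigma$ tends to zero, so

$$S_A=S_0+o_P(1)\|A\|+O_P(1)\|A\|^2.$$

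Up to an error of this order, the objective is $n^{-2}\sum_{i,j}H_{ij}|S_0(v'_{ij}+A^Tv''_{ij})|$.

If $v'_{ij}\ne0$, then $|v'_{ij}|\ge1$. For these pairs we use

$$0\le|a+b|-|a|-a^Tb/|a|\le|b|^2/(2|a|).$$

The coefficient of the linear term tends to zero by the law of large numbers, because $v''_{ij}$ is centred and independent of the $X'$ and $Y$ values. Under the moment assumptions, these pairs change the objective by $o_P(1)\|A\|+O_P(1)\|A\|^2$.

The pairs with $v'_{ij}=0$ contribute a function that is homogeneous of degree one in $A$. It converges in probability, uniformly on $\|A\|=1$, to

$$-E\big|\operatorname{Var}(X')^{-1/2}A^Tv''_{12}\big|\ \sum_u\Pr(X'=u)^2\,\mathcal E_u.$$

Here $\mathcal E_u$ is the energy distance between the law of $Y$ given $X'=u$ and the law of $Y$. It is nonnegative, and it vanishes only for equal laws (Székely and Rizzo, 2013). The limit is therefore negative and bounded away from zero on $\|A\|=1$.

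For some $c_0>0$, the total change in the objective is thus at most $-\{c_0-o_P(1)\}\|A\|+O_P(1)\|A\|^2$. This proves the proposition. □

## References

Bierens, H.J., Hartog, J., 1988. Non-linear regression with discrete explanatory variables, with an application to the earnings function. J. Econometrics 38, 269–299.

Birgé, L., 1983. Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrsch. Verw. Gebiete 65, 181–237.

Bura, E., Duarte, S., Forzani, L., 2016. Sufficient reductions in regressions with exponential family inverse predictors. J. Amer. Statist. Assoc. 111, 1313–1329.

Chen, M., Gao, C., Ren, Z., 2018. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist. 46, 1932–1960.

Chiaromonte, F., Cook, R.D., Li, B., 2002. Sufficient dimension reduction in regressions with categorical predictors. Ann. Statist. 30, 475–497.

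Cook, R.D., 1998. Regression Graphics. Wiley, New York.

Cook, R.D., Li, L., 2009. Dimension reduction in regressions with exponential family predictors. J. Comput. Graph. Statist. 18, 774–791.

Csiszár, I., Körner, J., 2011. Information Theory: Coding Theorems for Discrete Memoryless Systems, second ed. Cambridge University Press.

Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R.A., Viola, E., 2010. Bounded independence fools halfspaces. SIAM J. Comput. 39, 3441–3462.

Goldenshluger, A., Juditsky, A., Nemirovski, A., 2015. Hypothesis testing by convex optimization. Electron. J. Stat. 9, 1645–1712.

Hall, P., Li, K.C., 1993. On almost linearity of low dimensional projections from high dimensional data. Ann. Statist. 21, 867–889.

Horowitz, J.L., Härdle, W., 1996. Direct semiparametric estimation of single-index models with discrete covariates. J. Amer. Statist. Assoc. 91, 1632–1640.

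Huber, P.J., 1964. Robust estimation of a location parameter. Ann. Math. Statist. 35, 73–101.

Ichimura, H., 1993. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. J. Econometrics 58, 71–120.

Impagliazzo, R., Levin, L.A., Luby, M., 1989. Pseudo-random generation from one-way functions. In: Proc. 21st ACM Symposium on Theory of Computing, pp. 12–24.

Karmarkar, N., Karp, R.M., Lueker, G.S., Odlyzko, A.M., 1986. Probabilistic analysis of optimum partitioning. J. Appl. Probab. 23, 626–645.

Kaufman, R., 1968. On Hausdorff dimension of projections. Mathematika 15, 153–155.

Kolmogorov, A.N., Tikhomirov, V.M., 1961. ε-entropy and ε-capacity of sets in functional spaces. Amer. Math. Soc. Transl. Ser. 2, 17, 277–364.

Komarova, T., 2013. Binary choice models with discrete regressors: Identification and misspecification. J. Econometrics 177, 14–33.

Leeb, H., 2013. On the conditional distributions of low-dimensional projections from high-dimensional data. Ann. Statist. 41, 464–483.

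Li, K.C., 1991. Sliced inverse regression for dimension reduction. J. Amer. Statist. Assoc. 86, 316–327.

Lin, Q., Li, X., Huang, D., Liu, J.S., 2021. On the optimality of sliced inverse regression in high dimensions. Ann. Statist. 49, 1–20.

Ma, Y., Zhu, L., 2013. Efficient estimation in sufficient dimension reduction. Ann. Statist. 41, 250–268.

Raghavan, P., Thompson, C.D., 1987. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. Combinatorica 7, 365–374.

Sheng, W., Yin, X., 2016. Sufficient dimension reduction via distance covariance. J. Comput. Graph. Statist. 25, 91–104.

Székely, G.J., Rizzo, M.L., 2013. Energy statistics: A class of statistics based on distances. J. Statist. Plann. Inference 143, 1249–1272.

Xia, Y., Tong, H., Li, W.K., Zhu, L.X., 2002. An adaptive estimation of dimension reduction space. J. R. Stat. Soc. Ser. B 64, 363–410.

Zhang, J., Chen, X., 2019. Robust sufficient dimension reduction via ball covariance. Comput. Statist. Data Anal. 140, 144–154.
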